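\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\md}{\mathfrak{d}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{On sparse triangular approximate factors of the inverse\\ of banded Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
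Sparse triangular factors of a matrix inverse are usually sought through the decay of the
inverse Cholesky factor. We show that Kronecker sums have such factors even when this decay
is far too slow for truncation. Let $S$, of size $N$, be the Kronecker sum of $d$ symmetric
positive definite $b$-banded matrices with condition numbers at most $\kappa$. For every
$0<\eps\le 1/2$ there is a matrix $G$, upper triangular in the lexicographic ordering, with
$\|G^\top SG-I\|\le\eps$ and at most $(b\log(2N\kappa)/\eps)^{c_d/\eps}$ nonzeros per row.
No sign or smoothness condition is needed. For tridiagonal summands the same holds in every
ordering of the unknowns. This gives a nearly orthonormal polynomial basis of $H^1_0$ on the
square, graded by degree, whose members combine polylogarithmically many Babu\v{s}ka--Shen
functions on average. By contrast, for the five-point Laplacian in lexicographic ordering,
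truncating the exact factor gives a bounded condition number only if order $N^2/\log N$
entries are kept, and every triangular $G$ needs that many once $\eps$ is below a small
multiple of $1/\log N$. The upper bounds are existence results with large constants.
\end{abstract}

\section{Introduction}
The matrices studied in this paper are Kronecker sums
\begin{equation}\label{eq:main}
S=\sum_{r=1}^d I\otimes\cdots\otimes I\otimes M_r\otimes I\otimes\cdots\otimes I ,
\end{equation}
where $M_r$ is symmetric positive definite (SPD), of size $n_r$, and $b$-banded, that is,
$(M_r)_{ij}=0$ when $|i-j|>b$, with $b\ge1$. We put $N=n_1\cdots n_d$ and let $\kappa$ bound
the condition numbers of the $M_r$. Separable elliptic operators on tensor grids, or in tensor
polynomial bases, lead to such matrices. We call $G$ an \emph{$\eps$-factor} of $S^{-1}$ if
\begin{equation}\label{eq:factor}
G\ \text{is square and upper triangular},\qquad \|G^\top SG-I\|\le\eps .
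\end{equation}
Then $GG^\top$ is an explicit preconditioner, and the columns of $G$ describe a basis that is
nearly orthonormal in energy and spans the same nested subspaces as the original one.
If $S=LL^\top$ is the Cholesky factorization, $L^{-\top}$ is a $0$-factor, in general with a full
upper triangle. Our question is how sparse an $\eps$-factor can be.

The usual answer rests on decay. The entries of the inverse of a banded SPD matrix decrease
exponentially away from the diagonal, at a rate that deteriorates with the condition number
\cite{DMS}, and $L^{-\top}$ inherits this property \cite{BT}. Canuto, Simoncini and Verani
\cite{CSV} bounded the entries of $S^{-1}$ and $L^{-\top}$, for $d=2$, in terms of the distance
on the underlying grid; see \cite{BS} for further bounds and other matrix functions.
The uses proposed in \cite[Section 3]{CSV} are sparse approximate inverses and quasi-orthogonal
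polynomial bases. The second is pursued in \cite{CSV2} by thresholding $L^{-\top}$ for the
Babu\v{s}ka--Shen basis. There the ordering is dictated by the polynomial degree, the sparsity
is assessed numerically, and the compressed factor changes globally when the maximal degree is raised.

It is well documented that the success of thresholding depends strongly on the ordering
\cite{BT,BrT}, and the nearly linear bounds known to us choose their own ordering or basis.
Sch\"afer, Sullivan and Owhadi \cite{SSO} obtain exponentially accurate sparse Cholesky factors
of Green matrices of uniformly elliptic operators in coarse-to-fine orderings and
multiresolution bases; see also \cite{FP}. The wavelet preconditioners of \cite{BSS} for the
$p$-version of the finite element method do not preserve the grading by degree. The sparsified
eliminations of \cite{LPS,KS} need diagonal dominance, select the elimination order, and give
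triangular factors of $S$ rather than of $S^{-1}$.

A key point of this paper is that a good triangular factor need not be close to the exact one.
We prove that $S^{-1}$ has an $\eps$-factor with at most
\begin{equation}\label{eq:bound}
\bigl(b\log(2N\kappa)/\eps\bigr)^{c_d/\eps}
\end{equation}
nonzeros in each row, where $0<\eps\le1/2$ and $c_d$ depends only on $d$, in two situations:
for $b=1$ and \emph{any prescribed ordering} (Theorem~\ref{thm:tri}), and for \emph{any
bandwidth} and the lexicographic ordering, also with banded mass matrices in place of the
identities (Theorem~\ref{thm:band}). The second result involves no diagonal dominance, maximum
principle or ellipticity constant. For fixed $d$, $b$, $\eps$, and $\kappa$ polynomial in $N$,
the factor has $N(\log N)^{O(1)}$ entries, whereas thresholding can need order $N^2/\log N$.
We know of no published bound of this kind, even for the Laplacian in lexicographic ordering.

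The factor is obtained by truncating $L^{-\top}T$, where $T$ is triangular and nearly orthogonal,
yet far from the identity. That such $T$ exist is related to Kahan's examples on triangular
truncation \cite{Kahan}, and is a finite-dimensional counterpart of the similarity theorems for
nests of Larson and Davidson \cite{Larson,Davidson}. We design $T$ so that it moves the
long-range part of $L^{-\top}$ into a few columns on each scale, as the orthogonal,
non-triangular multiwavelet transforms of \cite{Alpert,TW} do.

Section~\ref{sec:tri} treats tridiagonal summands and the polynomial basis.
Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:gen} treats general bandwidths.
The construction of $T$ is in the Appendix. Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the
operator and Frobenius norms, $\preceq$ is the semidefinite order, $A_\Omega$ is the principal
submatrix on $\Omega$, $A_\Omega^{-1}$ is its inverse, and $P_\Omega$ is the coordinate projector.
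The letter $c$ denotes positive absolute constants, which may change from line to line.

\section{Sparse factors in every ordering for $M_r$ tridiagonal}\label{sec:tri}
We begin with the general principle behind both theorems. Let $\cV$ be the space of functions
from the \emph{sites} $1,\dots,N$ to some $\RR^m$, with an arbitrary inner product. Let
$\cV_1\subset\dots\subset\cV_N$ be subspaces, and let $x_k\in\cV_k$. We write $\cV_k(\Omega)$ for
the elements of $\cV_k$ supported in $\Omega$. Two sets of sites are \emph{coupled} unless all
functions supported in one are orthogonal to all functions supported in the other. In particular,
intersecting sets are coupled.

For $\beta\ge2+\log_2N$, a \emph{$\beta$-hierarchy} consists of partitions $\cP_0,\dots,\cP_J$
of the sites, with $1\le J\le\beta-1$, and of a neighbourhood $Q^*\supset Q$ for each cell $Q$ of
each partition, with the following properties.
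\begin{itemize}
\item[(H1)] $\cP_0$ consists of singletons and $\cP_J$ has one cell. Each $Q\in\cP_j$, $j\ge1$,
is a union of at most $\beta$ cells of $\cP_{j-1}$, whose neighbourhoods lie in $Q^*$.
\item[(H2)] For each $Q\in\cP_j$, at most $\beta$ cells of $\cP_j$ have a neighbourhood coupled
with $Q^*$.
\item[(H3)] For each cell, $\sum_{k\in Q}\dist\bigl(x_k,\cV_k(Q^*)\bigr)^2\le\beta$.
\end{itemize}
Condition (H3) does not make the tails of the $x_k$ negligible. It only bounds their total
energy in each cell.

\begin{proposition}\label{prop:tool}
Assume that a $\beta$-hierarchy exists. Let $0<\delta\le\eps\le1/2$, let
$\cI\subset\{1,\dots,N\}$, and let $X:\RR^{\cI}\to\cV$ have columns $x_k$, $k\in\cI$.
There are a square matrix $T$ and a map $V:\RR^{\cI}\to\cV$ with columns $v_k\in\cV_k$ such that
\[
\|T^\top T-I\|\le\eps,\qquad \|V-XT\|\le\delta ,
\]
and each site lies in the support of at most $(\beta/\delta)^{c/\eps}$ of the $v_k$.
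\end{proposition}

The proof is given in the Appendix. In the rest of this section $b=1$, and the grid points are
numbered $1,\dots,N$ in an arbitrary way. We take $\cV=\RR^N$ with the inner product $u^\top Sv$,
and for $\cV_k$ the vectors supported in $[k]=\{1,\dots,k\}$. We let $x_k$ be the $k$-th column
of $L^{-\top}$, that is, $x_k=S_{[k]}^{-1}e_k/(S_{[k]}^{-1})_{kk}^{1/2}$.
For $k\in\Omega\subset[k]$, the projection of $S_{[k]}^{-1}e_k$ onto $\cV_k(\Omega)$ is
$S_\Omega^{-1}e_k$. Hence, for $k\in Q$,
\begin{equation}\label{eq:dist}
\dist\bigl(x_k,\cV_k(Q^*)\bigr)^2
=1-\frac{(S_{[k]\cap Q^*}^{-1})_{kk}}{(S_{[k]}^{-1})_{kk}}
\le\log\frac{(S_{[k]}^{-1})_{kk}}{(S_{[k]\cap Q^*}^{-1})_{kk}} .
\end{equation}

Since the entries of $M_r$ are arbitrary, the cells must be measured in a distance adapted to
them. Let $M$ be tridiagonal and SPD of size $n$, and let $p_i(\sigma)$ be the $i$-th pivot of
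Gaussian elimination on $M+\sigma I$. For $\sigma>0$ and $x\le y$ set
\[
\md_\sigma(x,y)=\md_\sigma(y,x)=\sum_{i=x}^{y-1}\log\frac{p_i(\sigma)}{p_i(0)} .
\]

\begin{proposition}\label{prop:dist}
For $x<y$ the following holds.
\begin{itemize}
\item[i)] $\md_\sigma\le\md_{2\sigma}\le2\md_\sigma$, and
$\log(1+\sigma/\lambda_{\max}(M))\le\md_\sigma(x,y)\le n\sigma/\lambda_{\min}(M)$.
\item[ii)] With $R=(M+\sigma I)^{-1}$, we have
$\rho_\sigma(x,y):=R_{xy}^2/(R_{xx}R_{yy})\le e^{-\md_\sigma(x,y)}$.
\item[iii)] $1+\sigma\tr M_{[x,y-1]}^{-1}\le e^{\md_\sigma(x,y)}$.
\end{itemize}
\end{proposition}

\begin{proof}
The pivot $p_i(\sigma)$ is the minimum of $u^\top(M+\sigma I)u$ over the vectors supported in
$[i]$ with $u_i=1$. Thus it is concave in $\sigma$, $p_i(\sigma)\ge p_i(0)+\sigma$, and
$p_i(0)\le\lambda_{\max}(M)$. Each term of $\md_\sigma$ is therefore concave, increasing, and
zero at $\sigma=0$. Together with $\md_\sigma(1,n)=\log\det(I+\sigma M_{[n-1]}^{-1})$, this gives i).

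Let $q_i(\sigma)$ be the pivots of elimination in the reverse order; they also increase with
$\sigma$. Forward elimination gives $p_iR_{iy}=-M_{i,i+1}R_{i+1,y}$ for $i<y$, and backward
elimination gives $q_{i+1}R_{i+1,x}=-M_{i,i+1}R_{ix}$ for $i\ge x$. Consequently
\[
\rho_\sigma(x,y)=\prod_{i=x}^{y-1}\frac{M_{i,i+1}^2}{p_i(\sigma)q_{i+1}(\sigma)}
\le\rho_0(x,y)\,e^{-\md_\sigma(x,y)},
\]
and ii) follows from $\rho_0\le1$.

Let $\Sigma_\sigma$ be the Schur complement of $M_{[y-1]}+\sigma I$ on $[x,y-1]$. Then
$\Sigma_\sigma\succeq\Sigma_0+\sigma I$ and $\Sigma_0\preceq M_{[x,y-1]}$, so that
$e^{\md_\sigma(x,y)}=\det\Sigma_\sigma/\det\Sigma_0\ge1+\sigma\tr\Sigma_0^{-1}$ implies iii).
\end{proof}

\begin{proposition}\label{prop:hier}
For $b=1$ and every ordering, the columns of $L^{-\top}$ admit a $\beta$-hierarchy with
$\beta=c_d\log^d(2N\kappa)$.
\end{proposition}

\begin{proof}
After a diagonal change of signs, the off-diagonal entries of each $M_r$ are nonpositive.
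Note that $\cond(S)\le\kappa$. Adding to the $M_r$ multiples of $I$ with zero sum, we may
assume that $\lambda_{\min}(M_r)=\theta:=\lambda_{\min}(S)/d$ for all $r$.

\emph{The cells.} Let $\sigma_j=2^{1-j}\lambda_{\max}(S)$ and $J=\lceil\log_2(2dN\kappa)\rceil$.
In direction $r$ and at level $j$ we use the distance $\md_{\sigma_j}$ of $M_r$. Level $0$
consists of singletons. To pass from level $j-1$ to level $j$, merge adjacent intervals as long as
their union has diameter at most $1$. On every level the intervals then have diameter at most
$1$, and the union of two adjacent ones has diameter greater than $1$; for $j=0$ this follows from
Proposition~\ref{prop:dist}~i). The same result shows that level $J$ has one interval, and that
an interval of level $j$ has diameter at most $2$ on level $j-1$, so that it contains at most
three intervals of that level.

Let $I^*$ be the set of points within distance $h=1+\log N$ of the interval $I$. An interval of
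diameter $s$ meets at most $2s+3$ intervals of the partition. If $I'^*$ meets $I^*$ or is
adjacent to it, then $I'$ comes within $2h$ of $I$, or within $h$ of one of the two points
adjacent to $I^*$. This leaves at most $16h+11$ choices of $I'$. We take
$Q=I_1\times\dots\times I_d$ and $Q^*=I_1^*\times\dots\times I_d^*$. Then (H1) and (H2) hold.

\emph{Removing the ordering.} We use the loop representation of determinants; see \cite{LeJan}.
Expanding $e^{-tS}$ in powers of the off-diagonal part of $S$ defines a positive measure $\mu_t$
on closed piecewise constant paths $\gamma$ on the grid, of duration $t$. Its density with respect
to the jump times is $\exp(-\int_0^tS_{\gamma(s)\gamma(s)}\,ds)$ times a factor $-S_{kl}$ for each
jump from $k$ to $l$. We have $\tr e^{-tS_\Omega}=\mu_t(\gamma\subset\Omega)$. By \eqref{eq:main},
$\mu_t$ is the product of the corresponding measures $\mu_t^r$ of the $M_r$. Cramer's rule and
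$\log a=\int_0^\infty(e^{-t}-e^{-at})\,dt/t$ give, for $k\in\Omega'\subset\Omega$,
\begin{equation}\label{eq:loop}
\log\frac{(S_\Omega^{-1})_{kk}}{(S_{\Omega'}^{-1})_{kk}}
=\int_0^\infty\mu_t(k\in\gamma\subset\Omega,\ \gamma\not\subset\Omega')\,\frac{dt}t .
\end{equation}
The events $k\in\gamma\subset[k]$ are disjoint for different $k$. By \eqref{eq:dist}, the sum
in (H3) is therefore at most
\begin{equation}\label{eq:cross}
\int_0^\infty\mu_t(\gamma\text{ meets }Q\text{ and leaves }Q^*)\,\frac{dt}t ,
\end{equation}
which does not depend on the ordering. Let $Q$ have level $j$, and split the integral at
$1/\sigma$, where $\sigma=\sigma_j$.

\emph{Short times.} For some $r$, the $r$-th coordinate of $\gamma$ visits an endpoint $x$ of
$I_r$ and the first point $y$ outside $I_r^*$ on the same side. Formula \eqref{eq:loop} for
$M_r+\sigma I$ and Proposition~\ref{prop:dist}~ii) give
\[
\int_0^\infty e^{-\sigma t}\mu^r_t(x,y\in\gamma)\,\frac{dt}t=-\log(1-\rho_\sigma(x,y))\le2e^{-h}.
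\]
The other coordinates have total mass at most $N$. Thus $t\le1/\sigma$ contributes at most
$2d\cdot eN\cdot2e^{-h}=4d$ to \eqref{eq:cross}.

\emph{Long times.} A one-dimensional path that meets $I_r=[x,y]$ visits $x$, visits $y$, or stays
in $[x,y-1]$. The mass of the paths visiting a given point is the decrease of $\tr e^{-tM_r}$ when
that point is deleted, which is at most $e^{-t\theta}$ by eigenvalue interlacing. For
$t\ge1/\sigma$, the inequality $e^{-s/2}\le1/s$ and Proposition~\ref{prop:dist}~iii) give
\[
\tr e^{-t(M_r)_{[x,y-1]}}\le e^{-t\theta/2}\,\sigma\tr (M_r)_{[x,y-1]}^{-1}\le(e-1)e^{-t\theta/2}.
\]
Multiplying over $r$, we get $\mu_t(\gamma\text{ meets }Q)\le4^de^{-t\lambda_{\min}(S)/2}$.
Since $\sigma\le2\lambda_{\max}(S)$, the range $t\ge1/\sigma$ contributes at most
$4^d(1+\log4\kappa)$. This proves (H3).
\end{proof}

\begin{theorem}\label{thm:tri}
Let $S$ be as in \eqref{eq:main}, with $M_r$ tridiagonal and SPD and $\cond(M_r)\le\kappa$.
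For every ordering of the unknowns and every $0<\eps\le1/2$, the matrix $S^{-1}$ has an
$\eps$-factor with at most $(\log(2N\kappa)/\eps)^{c_d/\eps}$ nonzeros in each row.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:tool} to all columns, with tolerances $\eps/2$ and $\delta=\eps/12$,
and take $G=V$. It is upper triangular because $v_k\in\cV_k$, and $\|L^\top G-T\|\le\delta$. Hence
$\|G^\top SG-I\|\le\eps/2+2\delta\|T\|+\delta^2\le\eps$.
\end{proof}

A leading block of an $\eps$-factor is an $\eps$-factor for the leading block of $S$. The theorem
therefore covers all principal submatrices of $S$, such as the Dirichlet Laplacian on an arbitrary
subset of the grid, with $N$ the size of the enclosing grid.

We now turn to the problem of \cite{CSV2}. The Babu\v{s}ka--Shen functions $\eta_k$, $k\ge2$, are
the integrated Legendre polynomials of degree $k$, orthonormal in $H^1_0(-1,1)$. Let
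$\psi_1,\psi_2,\dots$ be the products $\eta_{k_1}\otimes\eta_{k_2}$, listed in any order of
nondecreasing total degree. The following basis does not depend on a maximal degree.

\begin{corollary}\label{cor:BS}
For $0<\eps\le1/2$ there is a Riesz basis $\phi_1,\phi_2,\dots$ of $H^1_0((-1,1)^2)$ such that
${\rm span}\{\phi_1,\dots,\phi_k\}={\rm span}\{\psi_1,\dots,\psi_k\}$ for all $k$, and
\[
(1-\eps)\sum_k a_k^2\le\Bigl\|\nabla\sum_k a_k\phi_k\Bigr\|_{L^2}^2\le(1+\eps)\sum_k a_k^2 .
\]
For every $K\ge2$, each $\psi_l$ occurs in at most $(\log(2K)/\eps)^{c/\eps}$ of the expansions
of $\phi_1,\dots,\phi_K$.
\end{corollary}

\begin{proof}
The stiffness matrix of the products of degree at most $p$ in each variable is
$M\otimes I+I\otimes M$, where the mass matrix $M$ is tridiagonal once the even degrees are listed
before the odd ones \cite[Section 2]{CSV2}. The Poincar\'e and Markov inequalities give
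$\cond(M)\le cp^4$. For $i\ge0$ take $p=2^i+2$ and an ordering that begins with
$\psi_1,\dots,\psi_{2^i}$. For $k\le2^i$, the vector $x_k$ represents the $k$-th Gram--Schmidt
function of the sequence $(\psi_l)$, independently of $i$. Apply Propositions~\ref{prop:tool}
and~\ref{prop:hier} to $\cI=\{k:2^{i-1}<k\le2^i\}$, with $\beta\le c(i+1)^2$ and tolerances
$\eps/2$ and $\delta_i=\eps/(20(i+1)^2)$. Let $\phi_k$ be the function represented by $v_k$.

In the Gram--Schmidt basis, the matrix of $(\phi_k)$ is within $\sum_i\delta_i\le\eps/12$ of the
direct sum of the matrices $T$. The inequalities follow as in Theorem~\ref{thm:tri}. They imply
linear independence, hence equality of the spans and completeness. The last claim follows by
summing the sparsity bounds over $i\le\lceil\log_2K\rceil$.
\end{proof}

\section{On the truncation of the Cholesky factor}\label{sec:lower}
We next show that no dropping rule can produce these factors, already for the model problem.

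\begin{proposition}\label{prop:lower}
Let $S=M\otimes I+I\otimes M$ with $M={\rm tridiag}(-1,2,-1)$ of size $n\ge2$, in lexicographic
ordering, and let $N=n^2$. Let $G$ be upper triangular and $0<\gamma\le1$. Then
$\nnz(G)\ge c\gamma^2N^2/\log N$ in each of the following cases:
\begin{itemize}
\item[i)] $0\le G\le L^{-\top}$ entrywise, and $\lambda_{\min}(G^\top SG)\ge\gamma$;
\item[ii)] $\|L^\top(G-L^{-\top})\|\le1-\gamma$;
\item[iii)] $G$ is an $\eps$-factor with $\eps\le1/(2+4\lceil\log_2N\rceil)$, and $\gamma=1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathbf 1$ be the vector of ones, $z=L^{-1}\mathbf 1$ and $y=G^\top\mathbf 1$. The explicit
eigenpairs of $S$ give $\|z\|^2=\mathbf 1^\top S^{-1}\mathbf 1\ge cn^4$ and
$\tr S^{-1}\le cN\log N$. Let $k$ lie on grid line $j$, and let $\Omega$ be the union of the first
$j$ lines. The vector $w$ equal to $i(j+1-i)/2$ on line $i$ satisfies $S_\Omega w\ge\mathbf 1$.
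By the maximum principle $(S_{[k]}^{-1}\mathbf 1)_k\le j/2$. Since $(S_{[k]}^{-1})_{kk}\ge1/4$,
we obtain $0\le z_k\le n$.

In case i), $0\le y\le z$ and $GG^\top\succeq\gamma S^{-1}$, so
$y^\top z\ge\|y\|^2\ge\gamma\|z\|^2$. In case ii), $y=T^\top z$ with $T=L^\top G$, and again
$y^\top z\ge\gamma\|z\|^2$. In both cases
\[
\sum_{k,l}|G_{kl}|\ge\|y\|_1\ge c\gamma n^3,\qquad \|G\|_F^2\le4\tr S^{-1},
\]
and the Cauchy--Schwarz inequality gives the claim.

In case iii), change the signs of the columns so that $T=L^\top G$ has positive diagonal. Its
diagonal entries are its eigenvalues, so they are within $\eps$ of $1$. The matrix
$T^\top-T^{-1}=(T^\top T-I)T^{-1}$ has norm at most $2\eps$ and the same strictly lower part as
$T^\top$. Taking the strictly lower part increases the norm by a factor of at most
$\lceil\log_2N\rceil$, as one sees by splitting it into dyadic blocks. Thus $\|T-I\|\le1/2$,
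and ii) applies.
\end{proof}

Case i) includes every matrix obtained by dropping off-diagonal entries of $L^{-\top}$. By the
maximum principle it also includes the factor of Kolotilina and Yeremin \cite{KY} for every
pattern, whose columns are $S_\Omega^{-1}e_k/(S_\Omega^{-1})_{kk}^{1/2}$ with
$k\in\Omega\subset[k]$. For both, the diagonal of $G^\top SG$ is at least $1$, so that one can take
$\gamma=1/\cond(G^\top SG)$. Case ii) is the acceptance criterion (2.32) of \cite{CSV2}.

Case iii) shows that the exponent in \eqref{eq:bound} cannot be made independent of $\eps$.
It also locates the transition up to a factor $\log\log N$. For this matrix, $N^{1+o(1)}$ entries
suffice when $\eps\log N/\log\log N\to\infty$, while order $N^2/\log N$ are necessary when
$\eps\log N$ is small. The dependence on $\kappa$ cannot be removed either.

\begin{example}\label{ex:kappa}
Let $d=1$ and $(L^\top u)_i=4^{-i}(u_i-u_{i+1})$, with $u_{n+1}=0$. Then $S=LL^\top$ is
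tridiagonal and $\log\cond(S)\le cn$. If $G$ is a $\frac12$-factor and $T=L^\top G$, then
$|T_{kk}|\ge2^{-1/2}$, and hence $|T_{lk}|\le1$ for $l<k$. Therefore
$|G_{ik}|=|\sum_{l=i}^k4^lT_{lk}|\ge4^k(2^{-1/2}-1/3)>0$ for all $i\le k$.
\end{example}

\section{More general settings}\label{sec:gen}
We now allow any bandwidth, and also the mass matrices produced by Galerkin methods:
\begin{equation}\label{eq:gen}
S=\sum_{r=1}^dB_1\otimes\cdots\otimes B_{r-1}\otimes M_r\otimes B_{r+1}\otimes\cdots\otimes B_d .
\end{equation}

\begin{theorem}\label{thm:band}
Let all $M_r$ and $B_r$ in \eqref{eq:gen} be SPD and $b$-banded, with condition numbers at most
$\kappa$. In the lexicographic ordering, and for every $0<\eps\le1/2$, the matrix $S^{-1}$ has an
$\eps$-factor with at most $(b\log(2N\kappa)/\eps)^{c_d/\eps}$ nonzeros in each row.
\end{theorem}

Positivity of $\mu_t$ is no longer available. We use low off-diagonal ranks in its place, and add
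one direction at a time.

\begin{proposition}\label{prop:step}
Let $S'$ be positive semidefinite and $B'$ SPD. Assume that, for all $\sigma>0$,
$(S'+\sigma B')^{-1}$ has an $\eps'$-factor with at most $s$ nonzeros per row, where
$\eps'\le1/2$. Let $M,B$ be SPD and $b$-banded, of size $n$, with condition numbers at most
$\kappa$. Then for $0<\eps\le1/2$ the inverse of $S=S'\otimes B+B'\otimes M$ has an
$(\eps'+c\eps)$-factor with at most $s\,(b\log(2n\kappa)/\eps)^{c/\eps}$ nonzeros per row.
\end{proposition}

\begin{proof}
Rescaling $S'$ and $B'$, we assume $\|M\|=\|B\|=1$. Put $\nu=2n\kappa/\eps$. Let $C$ be the inverse
transpose of the Cholesky factor of $B$. The spectrum of $\widehat M=C^\top MC$ lies in
$[1/\kappa,\kappa]$. Picking one point in each interval of a geometric grid of ratio $1+\eps/3$,
we find
\[
\frac1{2\kappa}\le\sigma_0<\dots<\sigma_m\le2\kappa,\qquad
\sigma_a\le(1+\eps)\sigma_{a-1},\qquad m\le\frac c\eps\log2\kappa ,
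\]
such that $(\sigma_0,\sigma_m)$ contains the spectrum and each $\sigma_a$ is at distance at least
$\nu^{-c}$ from it. For $1\le a\le m$ let $\Pi_a$ be the spectral projector of $\widehat M$ for
$(\sigma_{a-1},\sigma_a)$, let $G_a$ be the given factor for $\sigma=\sigma_a$, and put
$A_a=B+M/\sigma_a$.

\emph{Reduction to one grid line.} Let $F=\sum_aG_a\otimes C\Pi_a$. In an eigenbasis of
$\widehat M$, the matrix $F^\top SF$ is a direct sum of matrices $G_a^\top(S'+\mu B')G_a$ with
$\sigma_{a-1}<\mu<\sigma_a$. Thus $\|F^\top SF-I\|\le\eps'+\eps$. For each index $j$ of $S'$ we
shall find $n\times n$ matrices $U_j$ and $V_{aj}$, the latter with at most
$(b\log\nu/\eps)^{c/\eps}$ nonzeros per row, such that
\begin{equation}\label{eq:line}
\begin{gathered}
\|U_j^\top U_j-I\|\le\eps,\qquad \|A_a^{1/2}(V_{aj}-C\Pi_aU_j)\|\le\eps/m,\\
\textstyle\sum_a(G_a)_{jj}V_{aj}\ \text{ is upper triangular.}
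\end{gathered}
\end{equation}
Then $G=\sum_a(G_a\otimes I)\diag_j(V_{aj})$ is upper triangular and has the stated sparsity.
Since $S\preceq(S'+\sigma_aB')\otimes A_a$ for each $a$, we have
$\|S^{1/2}(G-F\diag_j(U_j))\|\le2\eps$, so $G$ is an $(\eps'+c\eps)$-factor.

Fix $j$ and let $g_a=(G_a)_{jj}/(G_1)_{jj}$. As in the proof of
Proposition~\ref{prop:lower}~iii), the product of $(G_a)_{jj}^2$ and the $j$-th pivot of
$S'+\sigma_aB'$ lies in $[1/2,3/2]$. These pivots differ by a factor of at most $4\kappa^2$. Hence
$g_1=1$ and $1/(4\kappa)\le|g_a|\le4\kappa$.

\emph{Off-diagonal ranks.} For a matrix $Y$ let $\varrho(Y)=\max_i{\rm rank}(YP_{[i]}-P_{[i]}Y)$.
This quantity is subadditive for sums and for products, and is unchanged by inversion and
transposition. It does not increase on passing from an SPD matrix $Y$ to its Cholesky factor $L$,
because $L_{21}=Y_{21}L_{11}^{-\top}$. In particular $\varrho(\widehat M)\le4b$, and factoring into
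linear terms gives $\varrho(f(\widehat M))\le8bq$ for a rational function $f$ of degree $q$.
By Zolotarev's theorem (see \cite{BeT}), for $0<\gamma,\eta\le1/2$ there is a real rational
function of degree at most $c\log(1/\gamma)\log(1/\eta)$ within $\eta$ of ${\rm sign}(t)$ on
$\gamma\le|t|\le1$. Hence there are symmetric matrices $\widetilde\Pi_a$ with
\[
\|\widetilde\Pi_a-\Pi_a\|\le\eta:=\frac{\eps}{16\kappa^2m},\qquad
\varrho(\widetilde\Pi_a)\le cb\log^2\nu .
\]
The symmetric matrix $D=\sum_ag_a\widetilde\Pi_a$ is within $1/(8\kappa)$ of $\sum_ag_a\Pi_a$, so
it is invertible. Let $C'$ be the inverse transpose of the Cholesky factor of $D^{-2}$. Then
$O=D^{-1}C'$ is orthogonal. Put $X_a=C\widetilde\Pi_aO$. From $C^\top A_aC=I+\widehat M/\sigma_a$
we get $\|A_a^{1/2}C\Pi_a\|\le\sqrt2$ and $\|A_a^{1/2}C\|\le2\kappa$. Therefore
\[
\|A_a^{1/2}X_a\|\le2,\qquad \varrho(X_a)\le r:=cbm\log^2\nu,\qquad
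\sum_ag_aX_a=CC'\ \text{ is upper triangular.}
\]

\emph{The hierarchy.} Let $\cV$ consist of the tuples $w=(w_1,\dots,w_m)$ of vectors in $\RR^n$,
viewed as $\RR^m$-valued functions on $n$ sites, with squared norm $\sum_aw_a^\top A_aw_a$.
Let $\cV_k$ be the subspace where $u=\sum_ag_aw_a$ is supported in $[k]$. Then
$x_k=(X_ae_k)_a$ belongs to $\cV_k$, and $X=[x_1,\dots,x_n]$ satisfies $\|X\|^2\le4m$. We use
$u(i),w_2(i),\dots,w_m(i)$ as coordinates at site $i$. In these coordinates the Gram matrix
$\widehat S$ of $\cV$ has condition number at most $\nu^c$ and couples only sites at distance at
most $b$. We take the partitions into dyadic intervals, with $Q^*=Q$. Conditions (H1) and (H2) are
immediate, and we claim (H3) with $\beta=(b\log\nu/\eps)^c$.

Let $\partial Q$ be the sites outside $Q$ within distance $b$ of it, and let $Q^o$ be the other
sites outside $Q$. For $k\in Q$ there is an orthogonal decomposition
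\[
\cV_k=\cV_k(Q)\oplus\cV_k(Q^o)\oplus\mathcal Z_k .
\]
Let $P^o$ be the orthogonal projector of $\cV$ onto the functions supported in $Q^o$. It annihilates
the functions supported in $Q$, and $(I-P_Q)X_aP_Q$ has rank at most $2r$. Hence $P^oXP_Q$ has rank
at most $2mr$. The squared norms of the components of the $x_k$ in $\cV_k(Q^o)$ thus sum to at most
$\|P^oXP_Q\|_F^2\le8m^2r$.

For the third component, let $y(w)\in\RR^q$, $q\le2bm$, list the coordinates of $w$ on
$\partial Q$, omitting the values of $u$ to the right of $Q$, which vanish on $\cV_k$. The kernel
of $y$ in $\cV_k$ is $\cV_k(Q)\oplus\cV_k(Q^o)$. So the component of $w\in\cV_k$ in $\mathcal Z_k$
has squared norm
\[
\min\{\|w'\|^2:\ w'\in\cV_k,\ y(w')=y(w)\}=y(w)^\top\Sigma_k\,y(w),
\]
where $\Sigma_k$ is a Schur complement of a principal submatrix of $\widehat S$. The matrices
$\Sigma_k$ decrease with $k$, and their eigenvalues lie between the extreme eigenvalues of
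$\widehat S$. We can therefore divide $Q$ into at most $1+cq\log\nu$ intervals on which
$\det\Sigma_k$ varies by a factor of at most $2$. If $l$ is the last index of such an interval,
then $\Sigma_k\preceq2\Sigma_l$ and $x_k\in\cV_l$ throughout it. Its contribution is at most twice
the squared Frobenius norm of the projection of $X$ onto $\mathcal Z_l$, hence at most $8mq$.
This proves the claim.

Apply Proposition~\ref{prop:tool} with $\delta=\eps/(2m)$. Let $V_{aj}$ be the components of $V$,
and let $U_j=OT$. The triangularity in \eqref{eq:line} is the statement $v_k\in\cV_k$, and the
error there is at most $\delta+2\kappa\eta\|T\|\le\eps/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Write $S=S'\otimes B_d+B'\otimes M_d$, where $S'$ has the form \eqref{eq:gen} in $d-1$ directions
and $B'=B_1\otimes\dots\otimes B_{d-1}$. The matrix $S'+\sigma B'$ has the same form, with $M_1$
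replaced by $M_1+\sigma B_1$, whose condition number is again at most $\kappa$. We can thus argue
by induction on $d$, starting from the scalars $S'=0$, $B'=1$, and using
Proposition~\ref{prop:step} $d$ times with tolerance $\eps/(cd)$.
\end{proof}

\section{Conclusions}
For fixed accuracy, bandwidth and number of summands, the inverse of a Kronecker sum of banded SPD
matrices has a triangular approximate factor in the lexicographic ordering whose rows have
polylogarithmically many entries, in the size and the condition number. For tridiagonal summands
every ordering is admissible, which gives sparse, degree-graded, nearly orthonormal polynomial
bases on the square. For the Laplacian such factors cannot be found by dropping entries, however
sharp the decay estimates used. We have not optimized the constants, and we make no claim about the
cost of computing the factors or about their performance at practical sizes.

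\appendix
\section{Appendix}
We prove Proposition~\ref{prop:tool}. Two known results are needed. The first is Kato's inequality
\cite[Theorem 1.1]{Kato}: if $Y+Y^\top$ is positive definite, $0<\alpha<1/2$, and $A=Y^\alpha$ is
the principal power, then
\begin{equation}\label{eq:kato}
\|(A-A^\top)x\|\le\tan(\pi\alpha/2)\,\|(A+A^\top)x\|\qquad\text{for all }x .
\end{equation}
The second is the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}: if $Y_k$ are independent
centred symmetric matrices of size $q$, with $\|Y_k\|\le\rho$ and $\|\sum_k\mathbb EY_k^2\|\le\varsigma$,
then
\begin{equation}\label{eq:bern}
\mathbb P\Bigl(\Bigl\|\sum_kY_k\Bigr\|\ge t\Bigr)\le2q\exp\Bigl(-\frac{t^2/2}{\varsigma+\rho t/3}\Bigr).
\end{equation}

We first build a triangular substitute for a rotation. Its angle is almost $\pi/2$ in the
directions seen by a given matrix $K$.

\begin{proposition}\label{prop:rot}
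Let $\beta\ge2+\log_2N$, $0<\alpha\le1/8$ and $\lambda\ge2\beta$. Let $K\succeq0$ have size at most
$N$ and $\|K\|\le\beta$. There are upper triangular matrices $\sC,\sS$, with $\|\sC\|\le2$ and
$\|\sS\|\le1$, and a matrix $H\succeq K$, with $\|H\|\le\beta^2$ and $H_{kk}\le\beta K_{kk}$, such
that the following holds.
\begin{itemize}
\item[i)] If $v'=\sC x+\sS v$ and $y=-\sS x+\sC v$, then
\[
\bigl|\,\|v'\|^2+\|y\|^2-\|x\|^2-\|v\|^2\bigr|\le40\alpha(\|x\|^2+\|y\|^2).
\]
\item[ii)] $\|K^{1/2}\sC\|$ and $\|K^{1/2}(I-\sS)\|$ are at most $6\beta\lambda^{-\alpha/2}$.
\item[iii)] Each of $\sC-I$ and $\sS$ has the form $H^{1/2}ZH^{1/2}$ with $\|Z\|\le\lambda^c$.
\end{itemize}
Moreover $\sC,\sS,H$ are block diagonal for every partition for which $K$ is.
\end{proposition}

The right-hand side in i) contains neither $v$ nor $v'$. This is what will keep the errors of
different levels from accumulating.

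\begin{proof}
Let $\Theta$ be the upper triangular matrix with $\Theta+\Theta^\top=K$, and let
$R_\tau=(I+\tau\lambda\Theta)^{-1}$. We set
\[
A=(I+\lambda\Theta)^{-\alpha}=\int_0^1R_\tau\,d\omega(\tau),\qquad
d\omega=\frac{\sin\pi\alpha}{\pi}\,\tau^{\alpha-1}(1-\tau)^{-\alpha}d\tau .
\]
Here $\omega$ is a probability measure, and $\omega([0,t])\le2t^\alpha$ for $t\le1/2$. From
$\|(I+\tau\lambda\Theta)z\|^2\ge\|z\|^2+\tau\lambda z^\top Kz$ we get $\|R_\tau\|\le1$ and
$\|K^{1/2}R_\tau\|\le(\tau\lambda)^{-1/2}$. Splitting the integral at $\lambda^{-1/2}$, and using
\eqref{eq:kato} with $\tan(\pi\alpha/2)\le1.6\alpha\le0.2$, we find that
\[
\|A\|\le1,\qquad\|K^{1/2}A\|\le3\beta\lambda^{-\alpha/2},\qquad
\|\Delta z\|\le4\alpha\|Az\|,\quad\text{where }\Delta=A-A^\top .
\]
The integral formula with $2\alpha$ in place of $\alpha$ shows that $z^\top A^2z\ge0$. Hence
$F=(I+A^2)^{-1}$ and $(I-A^2)F$ are contractions. Define
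\[
\sC=2AF,\qquad\sS=(I-A^2)F .
\]
Since $I-\sS=2A^2F$, ii) follows.

For i), put $\xi=Fx$ and $\zeta=Fv$. On expanding the squares, the quantity to be bounded becomes
\[
4\bigl(\langle A\xi,\Delta\xi\rangle+\langle A\zeta,\Delta\zeta\rangle
-\langle\xi,\Delta\zeta\rangle-\langle A\xi,\Delta A\zeta\rangle\bigr),
\]
whose modulus is at most $16\alpha(\|\xi\|+\|A\zeta\|)^2$. Now $\|\xi\|\le\|x\|$ and
$2A\zeta=y+\sS x$. So the modulus is at most $4\alpha(3\|x\|+\|y\|)^2$, which gives i).

Let $H=\sum P_IKP_I$, summed over the intervals $I$ of all the dyadic partitions of the ordered
index set. There are at most $\beta$ such partitions, which gives the stated bounds on $H$. The
strictly upper part of $K$ is $\sum P_{I^-}KP_{I^+}$, where $I^-$ and $I^+$ are the two halves of a
dyadic interval. By Cauchy--Schwarz, $|u^\top\Theta z|\le2\|H^{1/2}u\|\,\|H^{1/2}z\|$, so that
$\Theta=H^{1/2}ZH^{1/2}$ with $\|Z\|\le2$. Then iii) follows from
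\begin{gather*}
I-A=\int_0^1(\tau\lambda\Theta-\tau^2\lambda^2\Theta R_\tau\Theta)\,d\omega(\tau),\\
\sC-I=-(I-A)F(I-A),\qquad\sS=(I-A)+(I-A)AF(I-A).
\end{gather*}
Finally, $\Theta$ and $H$ vanish wherever $K$ does, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tool}]
Column indices now range over $\cI$, and $Q_j(k)$ is the cell of $\cP_j$ containing $k$, with
$\cP_{J+1}=\cP_J$. We set
\[
\alpha=\eps/400,\qquad\lambda=(\beta/\delta)^{c_1/\alpha},\qquad\Lambda=\lambda^{c_2},
\]
where $c_1,c_2$ are large absolute constants. No constant $c$ in steps 1--5 depends on them.

\emph{1. Splitting into levels.} Let $x_k^j$ be the orthogonal projection of $x_k$ onto
$\cV_k(Q_j(k)^*)$, and let $x_k^{-1}=0$. Define $E_je_k=x_k^j-x_k^{j-1}$, so that
$X=\sum_{j=0}^JE_j$. The spaces are nested, hence $\|E_je_k\|\le\|x_k-x_k^{j-1}\|$. By (H1)--(H3),
for $j\ge1$,
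\[
\|E_jP_Q\|_F^2\le\beta^2\quad(Q\in\cP_j),\qquad
\|E_jz\|^2\le\beta\sum_{Q\in\cP_j}\|E_jP_Qz\|^2 .
\]
For $1\le j\le J$ put, omitting the terms with zero denominator,
\[
K_j=\sum_{Q\in\cP_j}\ \sum_{i\ge j}\frac{P_QE_i^*E_iP_Q}{\|E_iP_Q\|_F^2},
\]
where $E_i^*$ is the adjoint. This matrix is block diagonal for $\cP_j$, and each block has trace
at most $\beta$. For $i\ge j$ and $Q'\in\cP_i$, Cauchy--Schwarz over the cells $Q\subset Q'$ of
level $j$ gives
$\|E_iP_{Q'}z\|^2\le\|E_iP_{Q'}\|_F^2\sum_Q\|E_iP_Qz\|^2/\|E_iP_Q\|_F^2$. Hence
$\|E_iz\|^2\le\beta^3z^\top K_jz$, and in particular $\|E_i\|\le\beta^2$ for $i\ge1$.

Let $\ell(k)$ be the largest $j\ge1$ with $(K_j)_{kk}>1/(2\beta\Lambda)$, or $0$ if there is none.
Let $D_j$ be the coordinate projector onto $\{k:\ell(k)=j\}$, and put
$\Pi_j=D_0+\dots+D_{j-1}$ and $K_j'=\Pi_jK_j\Pi_j$. Then
\begin{equation}\label{eq:dom}
\|E_i\Pi_jz\|^2\le\beta^3z^\top K_j'z\qquad(1\le j\le i).
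\end{equation}
Let $\sC_j,\sS_j,H_j$ be given by Proposition~\ref{prop:rot} for $K_j'$. Since $D_jH_j=0$, part iii)
gives $D_j\sC_j=D_j$ and $D_j\sS_j=0$.

\emph{2. A nearly orthogonal map on a larger space.} On $(\RR^{\cI})^{J+1}$, with components
numbered from $0$ to $J$, let $\mathcal R_j$ act on components $j-1$ and $j$ as
$\left(\begin{smallmatrix}\sC_j&\sS_j\\-\sS_j&\sC_j\end{smallmatrix}\right)$, and on the others as
the identity. Let $\cT=\mathcal R_1\cdots\mathcal R_J$. The product $y=\cT z$ is computed by
\begin{equation}\label{eq:rec}
u_J=z_J,\qquad u_{j-1}=\sC_jz_{j-1}+\sS_ju_j,\qquad y_j=-\sS_jz_{j-1}+\sC_ju_j,\qquad y_0=u_0 .
\end{equation}
When we sum Proposition~\ref{prop:rot}~i) over $j$, the terms $\|u_j\|^2$ telescope, and
$|\,\|y\|^2-\|z\|^2|\le40\alpha(\|y\|^2+\|z\|^2)$. Therefore
\begin{equation}\label{eq:big}
\|\cT^\top\cT-I\|\le\eps/4 .
\end{equation}
In the same way, every product of consecutive $\mathcal R_j$ has norm at most $2$. By
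\eqref{eq:rec}, the block $\cT_{mj}$ is upper triangular, is block diagonal for $\cP_{j+1}$, and
vanishes if $m>j+1$.

Let $\Gamma_j=(H_j+H_{j+1})^{1/2}$, with $H_0=H_{J+1}=0$, and let
$\Gamma=\diag(\Gamma_0,\dots,\Gamma_J)$, so that $\|\Gamma\|^2\le2\beta^2$. By
Proposition~\ref{prop:rot}~iii), $\mathcal R_j-I=\Gamma Z_j\Gamma$ with $\|Z_j\|\le\lambda^c$.
The identity
\[
\cT-I=\sum_j(\mathcal R_j-I)+\sum_{i<j}(\mathcal R_i-I)\mathcal R_{i+1}\cdots\mathcal R_{j-1}(\mathcal R_j-I)
\]
then shows that $\cT-I=\Gamma Z\Gamma$ with $\|Z\|\le\lambda^c$.

\emph{3. Returning to the original space.} We use importance sampling, in the spirit of \cite{SS},
with random signs. Let $p_{kj}=\Lambda(\Gamma_j^2)_{kk}$. By the definition of $\ell(k)$, we have
$p_{kj}\le1$, and $p_{kj}=0$ for $j<\ell(k)$. Let $W_0',\dots,W_J'$ be diagonal matrices with
independent entries. If $\ell(k)<j$ and $p_{kj}>0$, the entry $(W_j')_{kk}$ takes each of the values
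$\pm p_{kj}^{-1/2}$ with probability $p_{kj}/2$, and is zero otherwise. All other entries are zero.
Put
\[
W_j=D_j+W_j',\qquad\Xi=[W_0\Gamma_0,\dots,W_J\Gamma_J].
\]
The rows of $\Xi$ are independent and have squared norm at most $\beta/\Lambda$. Moreover
$\mathbb E\,\Xi^\top\Xi=\Gamma^2$, because $\mathbb EW_iW_j=0$ for $i\ne j$, and
$(\mathbb EW_j^2)_{kk}=1$ whenever $\Gamma_je_k\ne0$. So \eqref{eq:bern} applies to
$\Xi^\top\Xi-\Gamma^2$ with $\rho=\beta/\Lambda$, $\varsigma=2\beta^3/\Lambda$ and
$q\le\beta2^\beta$. It applies with the same parameters to
$\Gamma_jW_j'\Gamma_j=\sum_k(W_j')_{kk}\,\Gamma_je_ke_k^\top\Gamma_j$.

For $Q\in\cP_j$, the trace bounds give $\sum_{k\in Q}p_{kj}\le2\beta^2\Lambda$, and show that at
most $2\beta^2\Lambda$ indices of $Q$ have $\ell(k)=j$. By Chernoff's inequality, $W_j'$ has more
than $12\beta^2\Lambda$ nonzeros in $Q$ with probability at most $2^{-12\beta^2\Lambda}$. There are
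at most $\beta2^\beta$ cells. For large $c_2$ we can therefore fix an outcome for which each $W_j$
has at most $14\beta^2\Lambda$ nonzeros in each cell of $\cP_j$, and
\begin{equation}\label{eq:good}
\|\Xi^\top\Xi-\Gamma^2\|\le\Lambda^{-1/4},\qquad\|\Gamma_jW_j'\Gamma_j\|\le\Lambda^{-1/4}\quad(0\le j\le J).
\end{equation}
We define
\[
T=I+\Xi Z\Xi^\top=\sum_{j=0}^JT_j,\qquad T_j=D_j+\sum_mW_m(\cT-I)_{mj}W_j .
\]
Each $T_j$ is upper triangular and block diagonal for $\cP_{j+1}$, and its $k$-th column vanishes
unless $(W_j)_{kk}\ne0$.

\emph{4. Near orthogonality.} Write $\Xi=O\widetilde\Gamma$, with
$\widetilde\Gamma=(\Xi^\top\Xi)^{1/2}$ and $\|O\|\le1$. The inequality
$\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for semidefinite matrices and \eqref{eq:good} give
$\|\widetilde\Gamma-\Gamma\|\le\Lambda^{-1/8}$. With
$\widetilde\cT=I+\widetilde\Gamma Z\widetilde\Gamma$ we have
\[
T^\top T-I=O(\widetilde\cT^\top\widetilde\cT-I)O^\top,\qquad
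\|\widetilde\cT-\cT\|\le\lambda^c\Lambda^{-1/8}.
\]
By \eqref{eq:big}, $\|T^\top T-I\|\le\eps$ when $c_2$ is large.

\emph{5. Cancellation of the tails.} Let $i>j$. Since $D_j=D_jW_j$ and $W_0'=0$,
\begin{equation}\label{eq:tail}
E_iT_j=YW_j+\sum_{m=1}^{j+1}(E_iW_m'\Gamma_m)Z_{mj}(\Gamma_jW_j),\qquad
Y=E_i\sum_mD_m\cT_{mj}.
\end{equation}
We have $W_m'=\Pi_mW_m'$ and $K_m'\preceq\Gamma_m^2$. So \eqref{eq:dom} gives
$\|E_iW_m'\Gamma_m\|\le\beta^{3/2}\|\Gamma_mW_m'\Gamma_m\|$ for $m\le j+1$. Also
$\|\Gamma_jW_j\|\le\|\Xi\|\le2\beta$. By \eqref{eq:good}, the terms after $YW_j$ in \eqref{eq:tail}
have total norm at most $\lambda^c\Lambda^{-1/4}$.

To bound $Y$, use \eqref{eq:rec} with a unit vector $z$ in component $j$ and zeros elsewhere. Then
$u_j=\sC_{j+1}z$ and $u_{m-1}=\sS_mu_m$ for $m\le j$, so $\|u_m\|\le2$. Moreover $D_my_m=D_mu_m$ for
$m\le j$, and $D_my_m=0$ for $m>j$. Summation by parts yields
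\[
\sum_mD_my_m=\Pi_{j+1}\sC_{j+1}z-\sum_{m=1}^j\Pi_m(I-\sS_m)u_m .
\]
By \eqref{eq:dom} and Proposition~\ref{prop:rot}~ii), $\|Y\|\le\beta^c\lambda^{-\alpha/2}$.

It remains to account for the factor $W_j$, whose norm may be large. Let
$\Delta_j=W_j^2-\mathbb EW_j^2$. We have $D_j\Delta_j=0$, and $Y=E_iD_j+Y'\Gamma_j$ with
$Y'=E_i\sum_mD_m\Gamma_mZ_{mj}$ of norm at most $\lambda^c$. The matrix $\Gamma_j\Delta_j\Gamma_j$
is a diagonal block of $\Xi^\top\Xi-\Gamma^2$. Since $\mathbb EW_j^2\preceq I$,
\[
\|YW_j\|^2\le\|Y\|^2+\|Y'\Gamma_j\Delta_j\Gamma_jY'^*\|\le\|Y\|^2+\lambda^c\Lambda^{-1/4}.
\]
Altogether $\|E_iT_j\|\le\beta^c\lambda^{-\alpha/2}+\lambda^c\Lambda^{-1/8}$, which is at most
$\delta/\beta^2$ when $c_1$ and $c_2$ are large.

\emph{6. Truncation.} Set $V=\sum_j(E_0+\dots+E_j)T_j$. Then
$\|XT-V\|\le\sum_{i>j}\|E_iT_j\|\le\delta$. The $k$-th column of $V$ combines vectors
$E_ie_l\in\cV_l$ with $l\le k$, so it lies in $\cV_k$. The $k$-th column of the $j$-th summand
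vanishes unless $(W_j)_{kk}\ne0$, and is supported in $Q_{j+1}(k)^*$. A site lies in at most $\beta$
neighbourhoods of level $j+1$, and each of the corresponding cells contains at most $\beta$ cells of
level $j$. Summing over $j$, we see that a site lies in the support of at most
$14\beta^5\Lambda\le(\beta/\delta)^{c/\eps}$ columns.
\end{proof}

\end{document}
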